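\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathscr{C}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Short Proofs of the Barriers Between Probabilistic Circuits and\\Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) and probabilistic circuits (PCs) support exact inference by very different means. Zhang, Holtzen and Van den Broeck proved that almost every L-ensemble requires exponentially large probabilistic sentential decision diagrams and, by a separate construction, that some L-ensemble requires exponentially large deterministic PCs. We obtain both theorems from one short argument: a single singular matrix refutes any proposed multiplicative relation among principal minors. It shows that for almost every L-ensemble on $n$ items, every deterministic PC has at least $2^n-1$ parameters. We also give a short, self-contained proof of their third barrier, for sum-product networks.
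\end{abstract}

\section{INTRODUCTION}

A tractable probabilistic model gives up some generality in exchange for efficient inference. \emph{Determinantal point processes} (DPPs) owe their efficiency to linear algebra \citep{kulesza}, while \emph{probabilistic circuits} (PCs) owe theirs to structural conditions on a computation graph. \citet{zhang} asked whether the second mechanism can simulate the first, and established three barriers:
\begin{enumerate}[noitemsep,label=(B\arabic*)]
\item For a uniformly random $B\in[-M,M]^{n\times n}$, with probability $1$, every probabilistic sentential decision diagram (PSDD) for the L-ensemble with kernel $B^TB$ has size at least $2^{n-1}$.
\item For $n\ge2$, some L-ensemble on $n$ items requires at least $2^n-2$ parameters in every deterministic PC, even if negative parameters are allowed.
\item For $n\ge20$, some DPP on $\binom n2$ items requires smooth sum-product networks (SPNs) of size at least $2^{n/30240}$.
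\end{enumerate}
These are their Theorems 1--3, with the bound in (B1) taken from their Lemma 2. Each has its own proof, which leads to our question: \emph{how little is needed to see these barriers?}

Our main contribution is a common proof of (B1) and (B2) that evaluates no determinant. It only asks whether a set of columns is linearly dependent. An independent argument proves (B3) from the definitions, with $2^{n/17}$ in place of $2^{n/30240}$.

Section~\ref{sec:background} fixes the models and reviews the earlier proofs. Section~\ref{sec:det} proves (B1) and (B2), and Section~\ref{sec:spn} proves (B3). Section~\ref{sec:perspectives} gives an explicit hard kernel and discusses what the arguments leave open.

\section{BACKGROUND AND MOTIVATION}
\label{sec:background}

\subsection{PROBABILISTIC REPRESENTATIONS}

We identify an assignment to binary variables $X_1,\dots,X_n$ with the set $A\subseteq[n]=\{1,\dots,n\}$ of indices set to $1$.

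\begin{defn}
The \emph{L-ensemble} with positive semidefinite \emph{kernel} $L\in\R^{n\times n}$ is the distribution $P_L(A)\propto\det(L_A)$, where $L_A=[L_{ij}]_{i,j\in A}$ and $\det(L_\emptyset)=1$.
\end{defn}

Every L-ensemble is a DPP \citep{macchi}. If $L=B^TB$, then $L_A$ is a Gram matrix, so $\det(L_A)\ge0$ and
\begin{equation}\label{eq:gram}
\det(L_A)=0\iff\text{the columns of $B$ indexed by $A$ are linearly dependent.}
\end{equation}

\begin{defn}
A \emph{PC} $\C$ is a rooted directed acyclic graph with leaves $X_i$ and $\overline{X_i}=1-X_i$, in which every other node computes a product or a weighted sum of its children. The real weights are its \emph{parameters}. It \emph{represents} a distribution $P$ if its output $\C(A)$ is a fixed non-zero multiple of $P(A)$. The \emph{scope} of a node is the set of variables occurring at or below it. The PC is
\begin{enumerate}[noitemsep]
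\item \emph{deterministic} if, on each assignment, each sum has at most one non-zero child;
\item \emph{decomposable} if the children of each product have disjoint scopes;
\item \emph{smooth} if the children of each sum have equal scopes.
\end{enumerate}
An \emph{SPN} is a decomposable PC with non-negative parameters.
\end{defn}

A \emph{PSDD} \citep{kisa} is built along a \emph{vtree}, a full binary tree whose leaves are the variables. A PSDD node for the leaf $X_q$ is a \emph{terminal}, which computes $\theta X_q+\theta'\overline{X_q}$. A node for an internal vertex computes $\sum_j\theta_jp_js_j$, where the $p_j$ are nodes for the left child, the $s_j$ are nodes for the right child, and at most one $p_j$ is non-zero on any assignment. In particular, PSDDs are deterministic PCs. We need none of their other properties.

\subsection{EARLIER PROOFS}

For (B1), \citet{zhang} use the observation of \citet{shen} that a PSDD stores every conditional distribution of one variable given the rest. They show that these conditionals differ by passing to algebraically independent entries and expanding the minors of a matrix built from powers of $\sqrt2$. For (B2), they note that a deterministic PC outputs monomials in its parameters, and count dimensions over $\Q$. The hard kernel is constructed by induction, using a determinant formula and a case analysis of three families of polynomials. We know of no other proofs of these two results.

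We keep both observations about circuits and the dimension count, and reprove them in a few lines. What we replace is the bulk of the work: both constructions give way to Lemma~\ref{lem:independent}. Testing products of principal minors on singular matrices is a known device in the study of determinantal inequalities \citep{hall}, and we do not claim the lemma as a new algebraic fact.

For (B3), \citet{zhang} cite two theorems: the uniform spanning tree is a DPP, and it has no small SPN \citep{martens}. The proof of the latter colors the edges of the complete graph, bounds the number of two-colored triangles using an extremal theorem, and estimates how many spanning trees obey the resulting constraints. We retain the idea of forcing a triangle, but need neither estimate.

\section{SHORT PROOFS OF THE BARRIERS}

\subsection{DETERMINISTIC PCs AND PSDDs FAIL ON ALMOST ALL L-ENSEMBLES}
\label{sec:det}

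The following theorem contains both (B1) and (B2).

\begin{thm}\label{thm:main}
Let $n\ge1$ and $M>0$. Draw $B$ uniformly from $[-M,M]^{n\times n}$ and put $L=B^TB$. With probability $1$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item every deterministic PC representing $P_L$ has at least $2^n-1$ distinct parameters;
\item every PSDD representing $P_L$ has at least $2^{n-1}$ nodes.
\end{enumerate}
\end{thm}

Part (a) already rules out small PSDDs. Part (b) is included so that the bound of (B1) also holds when size counts only nodes.

The idea is that a deterministic PC never adds two non-zero numbers. The logarithms of its outputs therefore lie in the rational span of the logarithms of its parameters, and the next lemma forces that span to be large.

\begin{lem}\label{lem:independent}
With probability $1$, all principal minors of $L$ are positive and the $2^n-1$ numbers $\log\det(L_A)$, $A\ne\emptyset$, are linearly independent over $\Q$.
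\end{lem}

\begin{proof}
The zero set of a non-zero real polynomial has measure $0$ (Appendix~\ref{app}). So $B$ is almost surely invertible, and then the minors are positive by \eqref{eq:gram}.

After clearing denominators and exponentiating, a linear dependence reads
\begin{equation}\label{eq:relation}
\prod_{A:\,c_A>0}\det(L_A)^{c_A}=\prod_{A:\,c_A<0}\det(L_A)^{-c_A}
\end{equation}
for integers $(c_A)_{A\ne\emptyset}$ that are not all zero. There are countably many such equations, each polynomial in the entries of $B$. It therefore suffices to find, for each of them, one real matrix $B$ that violates it.

Let $S$ be a largest set with $c_S\ne0$. Take $B$ whose null space is spanned by the indicator vector of $S$, such as the orthogonal projection along that vector. The columns indexed by $A$ are dependent exactly when $A\supseteq S$. By \eqref{eq:gram} and the choice of $S$, the only minor in \eqref{eq:relation} that vanishes is $\det(L_S)$. So one side is zero and the other is not.
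\end{proof}

For example, to refute $\det(L_{\{1,2\}})\det(L_{\{3\}})=\det(L_{\{1,3\}})\det(L_{\{2\}})$, take $S=\{1,2\}$ and the matrix with columns $e_1,-e_1,e_3$. The two sides are $0$ and $1$.

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Fix $L$ satisfying the conclusion of Lemma~\ref{lem:independent}.

(a) Let the deterministic PC $\C$ represent $P_L$, and let $V\subseteq\R$ be the $\Q$-span of the numbers $\log|\theta|$, where $\theta$ runs over its non-zero parameters. A non-zero value of a node is $1$ at a leaf, a product of values of children at a product, and one parameter times the value of one child at a sum. By induction, $\log|y|\in V$ for every such value $y$. Hence, for every $A$,
\[
\log\det(L_A)=\log|\C(A)|-\log|\C(\emptyset)|\in V.
\]
So the number of distinct parameters is at least $\dim_\Q V\ge2^n-1$.

(b) Let $X_q$ be the rightmost leaf of the vtree, and fix the other variables according to some $A\subseteq[n]\setminus\{q\}$. A node $\sum_j\theta_jp_js_j$ on the rightmost path of the vtree then becomes a constant multiple of a single $s_j$. Descending from the root, the output becomes a constant multiple of a single terminal $t$ for $X_q$, and so
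\[
\frac{t(1)}{t(0)}=\frac{\det(L_{A\cup\{q\}})}{\det(L_A)}.
\]
By Lemma~\ref{lem:independent}, the $2^{n-1}$ choices of $A$ give different ratios, and thus different terminals.
\end{proof}

The bound in (a) is within one of optimal, because listing all assignments under one sum node takes $2^n$ parameters.

\subsection{NO SMALL SPNs FOR THE L-ENSEMBLE OF FORESTS}
\label{sec:spn}

We turn to (B3). The ground set is now the set of $\binom n2$ edges of the complete graph $K_n$ on the vertices $0,\dots,n-1$. Let $B$ have one column $e_u-e_v$ for each edge $uv$ with $u<v$. The columns of a triangle are dependent, and those of a tree are independent, as one sees by removing leaves. By \eqref{eq:gram}, the L-ensemble with kernel $B^TB$ satisfies the hypothesis of the next theorem. So does the uniform spanning tree.

\begin{thm}\label{thm:spn}
Let $n\ge3$. Let $P$ be a distribution on edge sets of $K_n$ that is positive on every spanning tree and zero on every set containing a triangle. Every smooth SPN representing $P$ has at least $(4/3)^{(n-2)/6}$ nodes.
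\end{thm}

For $n\ge20$ this exceeds $2^{n/17}$, which gives (B3).

The proof adapts the argument of \citet{jerrum} for \emph{directed} spanning trees, in which a node of the circuit cannot use both orientations of an edge across a cut; see also \citet{chattopadhyay}. Undirected edges have no orientation, so we encode one by a path of length two. Passing to a balanced cut is standard \citep{hyafil,valiant}, as is counting the inputs that pass through a bottleneck \citep{bova}. \citet{jukna} also restrict attention to trees of a special shape, made of large stars.

Let $m$ be the largest even number at most $n-1$. The edges $0u$ with $u\in[m]$ are \emph{spokes}. For distinct $u,v\in[m]$, the \emph{leg} $(u,v)$ is the path $\{0u,uv\}$. A \emph{spider} is obtained by splitting $[m]$ into ordered pairs and taking their legs, together with the edge from $0$ to $n-1$ if $m=n-2$. Every spider is a spanning tree.

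Fix a smooth SPN for $P$; all its nodes take non-negative values. Call a node \emph{heavy} if its scope contains more than $2m/3$ spokes. A \emph{bottleneck} is a heavy product with no heavy child. An edge set $T$ \emph{reaches} a node $g$ if some path from the root to $g$ uses no weight $0$ and has all its nodes positive on $T$. Since $m\ge n-2$, Theorem~\ref{thm:spn} follows from two lemmas by a union bound.

\begin{lem}
Every spider reaches a bottleneck.
\end{lem}

\begin{proof}
Each spoke is missing from some spider, and adding it creates a triangle. So the output depends on every spoke, and the root is heavy. Given a spider, start at the root, which is positive on it. From a sum, move to a child that contributes a positive term; it is heavy by smoothness. At a product all children are positive; move to a heavy one if there is one. Leaves are not heavy, as $m\ge2$, so the walk ends at a bottleneck.
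\end{proof}

\begin{lem}
A uniformly random spider reaches a given bottleneck $g$ with probability at most $(3/4)^{m/6}$.
\end{lem}

\begin{proof}
Choose children of $g$ whose combined scope $Z$ contains between $m/3$ and $2m/3$ spokes. One child will do if it has at least $m/3$; otherwise collect children until the total first reaches $m/3$. Color $u\in[m]$ red if $0u\in Z$, and blue otherwise.

If $T$ and $T'$ both reach $g$, then the SPN is positive on
\[
T''=(T\cap Z)\cup(T'\setminus Z).
\]
Indeed, on the scope of each child of $g$, the set $T''$ agrees with $T$ or with $T'$, so $g$ is positive on $T''$. Positivity then passes up the path by which $T'$ reaches $g$. At a sum it passes through a positive weight. At a product the other children have scopes disjoint from $Z$, so they keep their positive values on $T'$.

Let $u$ be red and $v$ blue. If $T$ had the leg $(u,v)$ and $T'$ the leg $(v,u)$, then $T''$ would contain the triangle $\{0u,uv,0v\}$, which is impossible. So at least one of these two legs is \emph{forbidden}: it occurs in no spider that reaches $g$.

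Now expose a random spider one leg at a time. While both colors have unmatched vertices, pick an unmatched vertex of the color that has fewer of them, breaking ties arbitrarily, and expose its leg. Given the past, its partner is uniform among the other unmatched vertices, and so has the opposite color with probability at least $1/2$. The order of the pair is an independent fair coin. The leg is thus forbidden with probability at least $1/4$. Each color starts with at least $m/3$ vertices and loses at most two per step, so there are at least $m/6$ steps. All of them avoid forbidden legs with probability at most $(3/4)^{m/6}$.
\end{proof}

\section{PERSPECTIVES}
\label{sec:perspectives}

\subsection{AN EXPLICIT KERNEL}

The proof for Theorem~\ref{thm:main} applies to any kernel that satisfies the conclusion of Lemma~\ref{lem:independent}. The coprime moduli of G\"odel's $\beta$-function supply one with integer entries, albeit very large ones. Put $N=(4^n)!$, $u_i=2^{i-1}N$ and $L=I+uu^T$. This is a rank-one perturbation of a diagonal matrix, like the kernel that \citet{zhang} use for (B2). We have
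\[
\det(L_A)=1+\sum_{i\in A}u_i^2=1+k_AN^2,\qquad k_A=\sum_{i\in A}4^{i-1}.
\]
For non-empty $A$, the $k_A$ are distinct integers between $1$ and $4^n$. A prime dividing two of these minors would divide $(k_A-k_{A'})N^2$, hence $N$, hence $1$. So the minors are pairwise coprime integers greater than $1$, and their logarithms are independent over $\Q$. This proves (B2) with no appeal to measure.

\subsection{DISCUSSION AND CONCLUSION}

The two arguments locate two different obstacles. A deterministic PC fails because of the \emph{values} of a DPP, which cannot be obtained by multiplying few numbers. An SPN can fail because of the \emph{support} alone.

Since Theorem~\ref{thm:spn} applies to an L-ensemble, it answers the second open question of \citet{zhang} in the negative for non-negative parameters. This extension rests on using only triangles, a feature of the argument of \citet{martens} that \citet{sharir} have already exploited.

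Neither argument covers decomposable PCs that are non-deterministic and have negative parameters. Strong lower bounds for that class are a long-standing challenge in arithmetic circuit complexity \citep{decolnet}, and we do not settle whether it can represent all DPPs succinctly.

\begin{thebibliography}{99}

\bibitem[Bova et~al.(2014)]{bova}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.

\bibitem[Chattopadhyay et~al.(2022)]{chattopadhyay}
A.~Chattopadhyay, R.~Datta, U.~Ghosal, and P.~Mukhopadhyay.
Monotone complexity of spanning tree polynomial re-visited. In \emph{ITCS}, 2022. arXiv:2109.06941.

\bibitem[de~Colnet and Mengel(2021)]{decolnet}
A.~de~Colnet and S.~Mengel.
A compilation of succinctness results for arithmetic circuits. In \emph{KR}, 2021. arXiv:2110.13014.

\bibitem[Hall and Johnson(2008)]{hall}
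H.~T. Hall and C.~R. Johnson.
Bounded ratios of products of principal minors of positive definite matrices. arXiv preprint, 2008.

\bibitem[Hyafil(1979)]{hyafil}
L.~Hyafil.
On the parallel evaluation of multivariate polynomials. \emph{SIAM Journal on Computing}, 8(2):120--123, 1979.

\bibitem[Jerrum and Snir(1982)]{jerrum}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM}, 29(3):874--897, 1982.

\bibitem[Jukna and Seiwert(2019)]{jukna}
S.~Jukna and H.~Seiwert.
Greedy can beat pure dynamic programming. \emph{Information Processing Letters}, 2019. arXiv:1803.05380.

\bibitem[Kisa et~al.(2014)]{kisa}
D.~Kisa, G.~Van~den Broeck, A.~Choi, and A.~Darwiche.
Probabilistic sentential decision diagrams. In \emph{KR}, 2014.

\bibitem[Kulesza and Taskar(2012)]{kulesza}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5(2--3):123--286, 2012.

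\bibitem[Macchi(1975)]{macchi}
O.~Macchi.
The coincidence approach to stochastic point processes. \emph{Advances in Applied Probability}, 7(1):83--122, 1975.

\bibitem[Martens and Medabalimi(2014)]{martens}
J.~Martens and V.~Medabalimi.
On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

\bibitem[Sharir and Shashua(2018)]{sharir}
O.~Sharir and A.~Shashua.
Sum-product-quotient networks. In \emph{AISTATS}, 2018. arXiv:1710.04404.

\bibitem[Shen et~al.(2016)]{shen}
Y.~Shen, A.~Choi, and A.~Darwiche.
Tractable operations for arithmetic circuits of probabilistic models. In \emph{NIPS}, 2016.

\bibitem[Valiant(1980)]{valiant}
L.~G. Valiant.
Negation can be exponentially powerful. \emph{Theoretical Computer Science}, 12:303--314, 1980.

\bibitem[Zhang et~al.(2020)]{zhang}
H.~Zhang, S.~Holtzen, and G.~Van~den Broeck.
On the relationship between probabilistic circuits and determinantal point processes. In \emph{UAI}, PMLR 124:1188--1197, 2020. arXiv:2006.15233.

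\end{thebibliography}

\appendix
\section{ZERO SETS OF POLYNOMIALS}
\label{app}

For completeness we recall the textbook proof that a non-zero $f\in\R[t_1,\dots,t_k]$ vanishes only on a set of Lebesgue measure $0$. For $k=1$ it has finitely many roots. For $k>1$, view $f$ as a polynomial in $t_k$. By induction its leading coefficient is non-zero at almost every $(t_1,\dots,t_{k-1})$, and at each such point only finitely many values of $t_k$ are roots. Fubini's theorem gives the claim.

\end{document}
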